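# A Short Proof of Global Convergence for the Nonlinear Pairwise Swapping Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the theorem of Zhang, Guan, Ma and Tian that the continuous-time nonlinear pairwise swapping dynamics (NPSD) is bounded and converges to user equilibrium. The revision protocol is replaced by a two-sided bound, and one identity is then evaluated at three vectors. It is shown that i) no invariance principle or other theorem on differential equations is needed; ii) the link costs need be neither monotone nor differentiable; and iii) the proof is unaffected by the discontinuities of NPSD, at which the hypotheses of the classical LaSalle theorem fail. As a separate supplement, the route flows are shown to converge to a single equilibrium under BPR costs, even when the equilibrium route flows are not unique.

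**Keywords** Day-to-day traffic assignment, route-swapping, user equilibrium, Beckmann function, global convergence

## 1 Introduction

The user equilibrium (UE) of Wardrop (1952) is a traffic state in which nobody has a cheaper route available. Beckmann et al. (1956) characterized it through a potential function. Day-to-day models ask whether selfish travelers ever approach such a state. Smith (1984) showed that, for smooth monotone costs, they do under his proportional-switch adjustment process (PAP). Zhang et al. (2015) replaced the linear protocol of PAP by a nonlinear one and obtained the nonlinear pairwise swapping dynamics (NPSD). Their main result, Theorem 3, states that every solution of the continuous-time NPSD (CNPSD) is bounded and converges to the UE set.

The usual proofs of such results show that the Beckmann function decreases and then invoke a theorem on dynamical systems. They fall into three classes.

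The first class uses the invariance of limit sets. It includes Sandholm (2001, 2010) for potential games, Peeta and Yang (2003) for PAP, and Kara et al. (2022) for pairwise comparison dynamics with Erlang clocks. Zhang et al. (2015) also take this route, through LaSalle's theorem in the form given by Khalil (2002). That form assumes a locally Lipschitz vector field, whereas NPSD is discontinuous and can have several solutions from one initial state (Section 5.1).

The second class admits discontinuities through invariance principles for differential inclusions (Ryan 1998; Bacciotti and Ceragioli 1999). These rest on compactness theorems for sets of solutions.

The third class applies the lemma of Barbălat (1959) to the derivative of the Lyapunov function. This requires the derivative to be uniformly continuous, which the NPSD protocol does not provide.

The present proof starts from the observation that the exact protocol is irrelevant. Each swapping rate lies within a fixed factor of a continuous function of the flows. The upper bound limits how fast traffic moves, and the lower bound forces the Beckmann function to fall at a definite rate away from UE. These two facts can be compared along a single solution, so limit sets, stationary states and neighboring solutions never enter.

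The individual devices are classical. The Lyapunov function and the formula for its derivative are those of the papers above. Weighing a speed limit against a rate of descent is the idea behind Barbălat's lemma (see Farkas and Wegner 2016 for a direct proof) and behind the LaSalle–Yoshizawa theorem (LaSalle 1968). The contribution here is to reduce the whole theorem to that comparison, which then takes a few lines and cites nothing.

Section 2 recalls PAP and derives the identity. Section 3 describes NPSD and proves boundedness. Section 4 proves convergence. Section 5, which is not needed for the main proof, gives two examples and the supplement on BPR costs. Section 6 concludes.

## 2 PAP

Let the network have $M$ routes, partitioned into the sets $K^w$ serving the OD-pairs $w$. Let $d^w>0$ be the demands and $d=\sum_w d^w$. The feasible route flows form the compact set

$$\Omega=\Big\{\mathbf f\in\mathbb R^M:\ \mathbf f\ge 0,\ \sum_{k\in K^w}f_k=d^w\ \ \forall w\Big\}.$$

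Norms and distances are taken in $\ell^1$. The link flows are $\mathbf v=\Delta\mathbf f$, where $\Delta$ is the link-route incidence matrix. The link costs are $\mathbf c(\mathbf v)$, and the route costs are $\mathbf C(\mathbf f)=\Delta^{\mathsf T}\mathbf c(\Delta\mathbf f)$.

PAP and NPSD share the evolution equation

$$\dot f_k=\sum_p f_p\rho_{pk}-f_k\sum_p\rho_{kp},\qquad \mathbf f(0)\in\Omega. \tag{1}$$

Here $\rho_{kp}\ge0$ is the rate of swapping from route $k$ to route $p$, and it is zero when the two routes serve different OD-pairs. Within an OD-pair, PAP takes $\rho_{kp}=\kappa\max(0,C_k-C_p)$ with $\kappa>0$.

Multiply Eq. (1) by any number $u_k$, sum over $k$, and exchange $k$ and $p$ in the first double sum. Whatever the protocol, this gives

$$\sum_k u_k\dot f_k=\sum_{k,p}f_k\rho_{kp}\,(u_p-u_k)\qquad\forall\,\mathbf u\in\mathbb R^M. \tag{2}$$

Conservation, non-negativity and descent will each follow from one choice of $\mathbf u$.

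## 3 Nonlinear pairwise route-swapping dynamics

Our only assumption on the costs is that $\mathbf c$ is continuous and that the Beckmann function

$$V(\mathbf f)=\int_0^{\Delta\mathbf f}\mathbf c(\mathbf y)\cdot d\mathbf y \tag{3}$$

is independent of the path of integration, so that $\nabla V=\mathbf C$ on $\Omega$. Zhang et al. (2015) use this when they define and differentiate $V$. It is automatic if each link cost is a continuous function of that link's own flow. Outside $\Omega$, let $\mathbf C$ be extended continuously in any way; Property 2 shows that the extension plays no role.

For $k,p\in K^w$ and a reaction sensitivity $\theta^w>0$, put

$$\varphi_{kp}(\mathbf f)=\max\big(0,\ 1-e^{-\theta^w(C_k-C_p)}\big),\qquad R_k=\{p\in K^w: C_p<C_k\}.$$

Put $\varphi_{kp}=0$ for routes of different OD-pairs. Thus $\varphi_{kp}$ is continuous, and it is positive exactly when $p\in R_k$. CNPSD is Eq. (1) with the protocol

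$$\rho_{kp}=\begin{cases}\varphi_{kp}/|R_k| & \text{if } R_k\ne\varnothing,\\ 0&\text{if } R_k=\varnothing.\end{cases} \tag{4}$$

**Property 1** (two-sided bound). The protocol (4) satisfies

$$\varphi_{kp}/M\ \le\ \rho_{kp}\ \le\ \varphi_{kp}\ \le\ 1\qquad\forall k,p. \tag{5}$$

**Proof.** If $R_k$ is empty, then $\rho_{kp}=\varphi_{kp}=0$. Otherwise $1\le|R_k|\le M$. □

Nothing else about Eq. (4) will be used, so we can afford a broad notion of solution.

**Definition 1** (solution). A solution is a locally absolutely continuous curve $\mathbf f:[0,\infty)\to\mathbb R^M$ with $\mathbf f(0)\in\Omega$ which, at almost every time, satisfies Eq. (1) with some rates obeying Eq. (5).

This includes every classical or almost-everywhere solution of CNPSD. It also includes the solutions in the sense of Filippov (1988), because the velocities allowed by Eq. (5) form a compact convex set that depends continuously on $\mathbf f$. Below, relations involving time derivatives hold almost everywhere.

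**Property 2** (feasibility and bounded speed). Every solution stays in $\Omega$ and satisfies $\|\dot{\mathbf f}\|\le L:=2Md$.

**Proof. Conservation.** In Eq. (2), let $\mathbf u$ be the indicator of $K^w$. Every term on the right vanishes, so $\sum_{k\in K^w}f_k$ remains equal to $d^w$.

**Non-negativity.** At a given time, let $\mathbf u$ be the indicator of $\{k:f_k<0\}$. The left side of Eq. (2) is then the derivative of $N=\sum_k\min(f_k,0)$, since a summand with $f_k\ge0$ is at its maximum and has derivative zero. Every term on the right is non-negative, because $u_p-u_k\le0$ when $f_k<0$ and $u_p-u_k\ge0$ when $f_k\ge0$. Hence $N(t)\ge N(0)=0$, which means $\mathbf f(t)\ge0$.

Eqs. (1) and (5) now give $\|\dot{\mathbf f}\|\le2\sum_{k,p}f_k\rho_{kp}\le2Md$. □

**Definition 2** (user equilibrium (Wardrop 1952)). A flow $\mathbf f\in\Omega$ is a UE if no used route has a cheaper alternative, that is, if $R_k=\varnothing$ whenever $f_k>0$. The set of these flows is denoted by $E$.

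## 4 Lyapunov stability

The following statement is Theorem 3 of Zhang et al. (2015). As in their proof, convergence means convergence to the set $E$.

**Theorem 1.** Every solution of CNPSD is bounded, and $\operatorname{dist}(\mathbf f(t),E)\to0$ as $t\to\infty$.

**Proof.** Boundedness is contained in Property 2. Take $\mathbf u=\mathbf C(\mathbf f)$ in Eq. (2) and apply Eq. (5):

$$-\frac{d}{dt}V(\mathbf f)=\sum_{k,p}f_k\rho_{kp}(C_k-C_p)\ \ge\ \frac1M\sum_{k,p}f_k\varphi_{kp}(C_k-C_p)=:G(\mathbf f). \tag{6}$$

On $\Omega$, a term of $G$ is positive if $f_k>0$ and $p\in R_k$, and zero otherwise. So the continuous function $G$ vanishes on $E$ and is positive on $\Omega\setminus E$. In particular, $V(\mathbf f(t))$ is non-increasing, and being bounded it has a finite limit.

Fix $\varepsilon>0$. On the compact set of feasible flows at distance at least $\varepsilon$ from $E$, we have $G\ge\eta$ for some $\eta>0$. If $\operatorname{dist}(\mathbf f(t),E)\ge2\varepsilon$, the speed bound keeps the solution in that set throughout $[t,t+\varepsilon/L]$, and Eq. (6) gives

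$$V(\mathbf f(t))-V(\mathbf f(t+\varepsilon/L))\ \ge\ \eta\varepsilon/L .$$

The left side tends to zero as $t\to\infty$. Hence $\operatorname{dist}(\mathbf f(t),E)<2\varepsilon$ for all large $t$. □

The existence of a UE was not assumed. With the convention $\operatorname{dist}(\cdot,\varnothing)=\infty$, the last line proves it.

The proof also applies to PAP, and to any continuous protocol that is positive exactly towards cheaper routes. One takes $\varphi=\rho$ and multiplies $L$ by an upper bound for the rates on $\Omega$. Thus the invariance principle can be omitted even where its hypotheses hold.

## 5 Analytical examples

### 5.1 The role of the two-sided bound

The first example shows that the classical LaSalle theorem does not apply to CNPSD.

**Example 1** (discontinuity and non-uniqueness). Take three parallel links with costs $C_k=1+f_k$ and demand 2, and write $\psi(s)=1-e^{-\theta s}$. In the region $f_1>f_2>f_3$, CNPSD reads

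$$\dot f_1=-\tfrac12f_1\big[\psi(f_1-f_2)+\psi(f_1-f_3)\big],\qquad \dot f_2=\tfrac12f_1\psi(f_1-f_2)-f_2\psi(f_2-f_3),$$

with $\dot f_3=-\dot f_1-\dot f_2$. At $(1,1,0)$ these smooth formulas give the velocity $\psi(1)(-\frac12,-1,\frac32)$. The formulas for the region $f_2>f_1>f_3$ give $\psi(1)(-1,-\frac12,\frac32)$, so the vector field is discontinuous there.

Moreover, the solution of the displayed smooth system starting at $(1,1,0)$ enters the region $f_1>f_2>f_3$ immediately. It therefore satisfies CNPSD for all small $t>0$. So does the different curve obtained by exchanging routes 1 and 2.

The second example shows that, without continuity, the qualitative properties established by Zhang et al. (2015) do not by themselves imply convergence.

**Example 2** (descent without convergence to UE). Take two parallel links with constant costs $C_1=2$, $C_2=1$ and demand 2. Consider the protocol with $\rho_{21}=0$, with $\rho_{12}=f_1-1$ for $f_1>1$, and with $\rho_{12}=1$ otherwise.

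Traffic swaps only to the cheaper route, the rates are at most 1, and feasibility is preserved. The only stationary state is the UE $f_1=0$, and $V$ strictly decreases everywhere else. Yet the solution $f_1(t)=2/(2-e^{-t})$ tends to 1. The lower bound in Eq. (5) is what excludes this behavior for NPSD.

### 5.2 Networks with BPR costs

When routes overlap, $E$ may contain a continuum of flows, and Theorem 1 allows a solution to drift along it. This cannot happen under the BPR costs used in the experiments of Zhang et al. (2015). Mertikopoulos and Moustakas (2009) proved a conclusion of this kind for interior trajectories of the replicator dynamics.

We use the length argument of Łojasiewicz (1963) and the following bound of Hoffman (1952). For a non-empty polyhedron $\{\mathbf x:P\mathbf x\le\mathbf b\}$, there is a constant $H$ such that every $\mathbf x$ lies within distance $H\|\max(0,P\mathbf x-\mathbf b)\|$ of it.

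**Theorem 2.** Suppose $c_a(v_a)=\alpha_a+\beta_av_a^4$ with $\beta_a>0$ for every link $a$. Then every solution of CNPSD has finite length and converges to a single UE.

**Proof. Distance to the minimizers.** Let $\mathbf v^*$ be the link flow of a minimizer of the convex function $V$ on $\Omega$. For $\mathbf f\in\Omega$, put $r=V(\mathbf f)-\min_\Omega V$. Optimality gives $\mathbf c(\mathbf v^*)\cdot(\mathbf v-\mathbf v^*)\ge0$. Since $|y^4-z^4|\ge|y-z|^4$ for $y,z\ge0$, we obtain

$$r\ \ge\ \sum_a\beta_a\int_{v_a^*}^{v_a}\big(y^4-(v_a^*)^4\big)\,dy\ \ge\ \frac15\sum_a\beta_a|v_a-v_a^*|^5 .$$

Apply Hoffman's bound to $\{\mathbf x\in\Omega:\Delta\mathbf x=\mathbf v^*\}$, all of whose points minimize $V$. It gives a minimizer $\mathbf f^*$ with $\|\mathbf f-\mathbf f^*\|\le Ar^{1/5}$, where $A>0$ does not depend on $\mathbf f$.

For $k\in K^w$, let $g_k=C_k-\min_{p\in K^w}C_p$, and let $Q=\sum_kf_kg_k^2$. Convexity, equality of the demands and the Cauchy–Schwarz inequality give

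$$r\le\mathbf C(\mathbf f)\cdot(\mathbf f-\mathbf f^*)=\sum_kg_k(f_k-f_k^*)\le\sum_kg_k\sqrt{f_k\,|f_k-f_k^*|}\le\sqrt{Q\,\|\mathbf f-\mathbf f^*\|}.$$

Therefore

$$r^{9/10}\le\sqrt{AQ}. \tag{7}$$

**Length.** In Eq. (6), keep for each $k$ only one cheapest route $p$ of its OD-pair. The $g_k$ are bounded on $\Omega$, so $1-e^{-\theta^wg_k}$ is at least a fixed positive multiple of $g_k$. Hence $-\dot r\ge mQ$ for a constant $m>0$.

Also, $\rho_{kp}\le\theta^wg_k$ and $\sum_kf_kg_k\le\sqrt{dQ}$, so $\|\dot{\mathbf f}\|\le B\sqrt Q$ with $B=2M\sqrt d\,\max_w\theta^w$. As long as $r>0$, Eq. (7) now yields

$$-\frac{d}{dt}r^{1/10}\ \ge\ \frac{mQ}{10\,r^{9/10}}\ \ge\ \frac{m\sqrt Q}{10\sqrt A}\ \ge\ \frac{m}{10B\sqrt A}\,\|\dot{\mathbf f}\| .$$

If $r$ reaches zero, it stays there, and from then on $Q=0$ and $\dot{\mathbf f}=0$. In either case,

$$\int_0^\infty\|\dot{\mathbf f}\|\,dt\le\frac{10B\sqrt A}{m}\,r(0)^{1/10}.$$

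So $\mathbf f(t)$ has a limit. By Theorem 1, the limit lies in the closed set $E=\{\mathbf f\in\Omega:G(\mathbf f)=0\}$. □

## 6 Conclusions and future research

### 6.1 Conclusions

The global convergence of CNPSD follows from the identity (2), the bound (5) and elementary calculus. Compared with the earlier arguments, the proof has three advantages.

1) It omits the invariance principle, along with the uniqueness, continuous dependence or compactness of solutions on which such principles rest.
2) It needs no radial unboundedness, no non-over-swapping property and no description of stationary states or invariant sets.
3) It covers the discontinuities of NPSD, including Filippov solutions, with no additional step.

Under BPR costs, a separate estimate strengthens the conclusion to convergence to one route flow pattern.

### 6.2 Future research

Two questions are not settled here.

1) Does Theorem 2 hold for all separable, continuous and non-decreasing link costs? Its proof uses a power-law growth of $V$ away from the minimizers.
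2) For which reaction sensitivities does the discrete-time NPSD converge? The oscillations reported by Zhang et al. (2015) indicate that some restriction is necessary.
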